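\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dev}{\mathsf{dev}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}
\newtheorem{fact}{Fact}

\title{Approximation Schemes for Isotonic Regression with an Unknown Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a real matrix, we wish to find the closest matrix whose columns all become nondecreasing after one common permutation of the rows. Under square loss this is the least squares estimator for statistical seriation. Under absolute loss it contains minimum feedback arc set in bipartite tournaments, also known as chain editing, for which the best known approximation ratio was $4$. We give a deterministic polynomial-time approximation scheme for both losses, with no assumption on the input. We also give a constant-factor approximation, in every $\ell_p$ norm, for arrays with several unknown orders and for strongly stochastically transitive matrices.

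The starting point is a principle from agnostic ReLU regression: two monotone models of small loss have close {\em Chow parameters}, and this confines their disagreement to a small band. We show that in our setting the band splits into nearly independent parts, each of which can be recovered from a constant number of rows.
\end{abstract}

\section{Introduction}

Suppose that $n$ candidates are scored on $m$ tasks, and that a stronger candidate ought to do at least as well as a weaker one on every task. Which ranking explains the scores best? For a known ranking, fitting the scores is ordinary isotonic regression, a convex problem. In this paper the ranking is unknown and the scores are {\em arbitrary}.

Formally, the input is a matrix $Y=(y_{ij})\in\R^{n\times m}$, and we compete with
\begin{equation}\label{eq:opt}
\opt:=\min_{x,\,u_1,\dots,u_m}\ \sum_{i=1}^n\sum_{j=1}^m |u_j(x_i)-y_{ij}|^p ,
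\end{equation}
where $x$ ranges over the permutations of $[n]$ and each $u_j:[n]\to\R$ is nondecreasing.

For $p=2$, this is the least squares estimator for monotone {\em statistical seriation}. \citet{FMR19} showed that it is minimax optimal up to logarithmic factors, but it is defined by a search over $n!$ orders. To our knowledge, no efficient constant-factor approximation was known.

For $p=1$ and Boolean $Y$, it is the {\em minimum feedback arc set} problem in {\em bipartite tournaments}: given an orientation of a complete bipartite graph, order the vertices so that as few arcs as possible point backward. Equivalently, it asks for the fewest edge edits that make the neighborhoods on one side of a bipartite graph nested ({\em chain editing}). This problem is NP-hard \citep{GHM07,DDLS15}. Ordinary tournaments have had a polynomial-time approximation scheme (PTAS) since the work of \citet{KS07}. For bipartite tournaments, the best guarantee we know of is still the factor $4$ of \citet{vZ11}. This leaves the following question.

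\begin{question}
Does feedback arc set in bipartite tournaments have a PTAS? More generally, how well can \eqref{eq:opt} be approximated in polynomial time?
\end{question}

Our first result is a constant factor for a wider family of problems. Fix $k$ of the modes of an array. Call the array {\em monotone up to order} if the indices of each of these modes can be permuted so that the entries are nondecreasing along all $k$ of them. Problem \eqref{eq:opt} is the case $k=1$. A matrix $M\in[0,1]^{n\times n}$ is {\em strongly stochastically transitive} (SST) if $M_{ij}+M_{ji}=1$ for all $i,j$ and its rows are totally ordered coordinatewise.

\begin{theorem}\label{thm:const}
Fix $p\in[1,\infty]$. There is a polynomial-time algorithm that, given an array $Y$, outputs an array that is monotone up to order and whose entrywise $\ell_p$ distance from $Y$ is at most $40k$ times the minimum. The same holds for SST matrices with factor $80$.
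\end{theorem}

Our main result is that for \eqref{eq:opt} the factor can be made arbitrarily close to one.

\begin{theorem}\label{thm:ptas}
Let $p\in\{1,2\}$ and $\eps\in(0,1)$. There is a deterministic algorithm that finds a solution of \eqref{eq:opt} with loss at most $(1+\eps)\,\opt$. Its running time is $n^{2^{\tilde O(1/\eps^2)}}$ times a polynomial in the input size.
\end{theorem}

\begin{corollary}\label{cor:fas}
Minimum feedback arc set in bipartite tournaments, and hence chain editing, has a PTAS.
\end{corollary}

There is no additive term in these guarantees. This is the difficulty: sampling methods for dense problems lose $\eps nm$ on a Boolean matrix, which may be far more than $\opt$.

\subsection{Our Approach}

We follow the plan that \citet{DGKKS20} introduced for fitting a ReLU to arbitrary labels. They observe that a model with small loss has nearly the right Chow parameters. They then use monotonicity, together with the shape of the input distribution, to turn closeness of Chow parameters into closeness of the model's own parameters. An approximate solution therefore disagrees with the optimum only in a small band. Inside the band, an algorithm with additive error is accurate enough to give a PTAS.

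Each threshold of a fit in \eqref{eq:opt} has the form $\one[x_i-t_j>0]$. This is a halfspace with weights $(x,t)$, evaluated on the differences of two basis vectors, so the plan is a natural one. However, these inputs are far from log-concave, and we do not use the convex surrogate of that paper. Our version has three steps.

\begin{itemize}
\item {\em The band is small.} The Chow parameters of the columns do not depend on the order of the rows, and they determine the functions $u_j$. Any two good solutions therefore have close functions $u_j$. Give each row the interval between its current rank and its optimal rank, and do the same for each threshold of each column. The total weight of intersecting pairs of intervals is at most a constant times the current loss.

\item {\em The band splits.} Moving a row and moving a threshold interact only if their intervals cross. We prove a decomposition lemma for two families of intervals (Lemma~\ref{lem:intervals}). It divides them into parts, cutting few crossings, so that the row intervals of each part form a constant number of groups with a common point. If the current solution is far from optimal, then moving a single part to its optimal position is already an improvement.

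\item {\em A part can be guessed.} The effect of moving a part is estimated well by a constant number of its rows. The algorithm tries all such samples, refits the columns with a small penalty for changing them, and then places every row at its best position.
\end{itemize}

The second step has no counterpart in ReLU regression, where the band is one slab of known width. Here every row has its own unknown width, and the ratio of rows to columns can vary over all scales along the order. For this reason the algorithm is a local search, and the band appears only in its analysis.

\subsection{Prior and Related Work}

In an ordinary tournament, sorting by the number of wins gives a $5$-approximation \citep{CFR10}. \citet{KS07} obtain their PTAS by combining single-vertex moves, recursive splitting and an additive approximation. \citet{KS11} extend this to further dense ranking problems. These arguments use the fact that moving a vertex past $r$ others changes $r$ comparisons. In a bipartite tournament this fails: a run of vertices from one side can be permuted for free, and a move into the run may pay off only if the run is rearranged at the same time. For the bipartite case, \citet{Gupta08} proposed a $4$-approximation; \citet{vZ11} found an error in it and obtained the same ratio by LP rounding. The problem also arises as a measure of nestedness in ecological data \citep{MT07}.

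Permutation-based models have been studied extensively in statistics \citep{SBGW17,FMR19,CM19,MPW20,LM20,PS22}. In particular, \citet{PCV24} attain the minimax rate for the model underlying \eqref{eq:opt}, up to logarithms, in polynomial time. The efficient estimators in this literature are analyzed under independent mean-zero noise. Their guarantees are incomparable with ours, and we do not improve their rates. Sorting by sums, which several of these papers use, gives a constant factor for $p=1$ by a rearrangement argument. The new content of Theorem~\ref{thm:const} is the range $p>1$.

Several tools are borrowed. Localization goes back to \citet{ABL17} and \citet{Daniely15}. Enumerating a small sample of the optimum is the method of \citet{AKK99}. Analyzing local search by decomposing the difference of two solutions is due to \citet{MR10} and \citet{CH12}. Our decomposition ends with the shifting technique of \citet{Baker94}, and the filtering in Section~\ref{sec:const} follows \citet{CGTS02}.

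\section{Preliminaries}

\paragraph{Notation.} Norms of arrays are entrywise, and $z_+=\max\{z,0\}$ is applied coordinatewise. We write $\ell(z)=|z|^p$. The notation $O(\cdot)$ hides absolute constants. Inputs are rational.

\paragraph{Problem Setup.} A {\em profile} is a tuple $U=(u_1,\dots,u_m)$ of nondecreasing functions on $[n]$, viewed as an $n\times m$ matrix. A {\em placement} is any map $x:[n]\to[n]$, and a {\em ranking} is a bijective placement. The loss is
\[
L(x,U)=\sum_{i,j}\ell(u_j(x_i)-y_{ij}).
\]
A placement and a profile can be turned into a ranking and a profile with the same loss: sort the rows by $x_i$ and let each row keep its fitted values. We use the following classical rearrangement inequality.

\begin{fact}\label{fact:sort}
Sorting two real vectors does not increase their $\ell_p$ distance, for any $p\in[1,\infty]$.
\end{fact}

\begin{definition}[Chow parameters]
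A {\em level} is a pair $J=(j,\theta)$ of a column and a threshold. For a ranking $x$ and a profile $U$, its {\em Chow parameter} is $\chi_J=|\{i:u_j(x_i)>\theta\}|$, and its {\em cut} is $t_J=n+\frac12-\chi_J$.
\end{definition}

We have $u_j(t)>\theta$ if and only if $t>t_J$. So the Chow parameters do not depend on $x$, and they carry the same information as $U$. We measure the Chow distance of two solutions by the distance between their profiles.

\begin{lemma}[Loss to Chow distance to band width]\label{lem:chow}
Let $p\in\{1,2\}$. Let $x,x^*$ be rankings and $U,V$ profiles with $L(x^*,V)\le L(x,U)=L$. Let $I_i$ be the closed interval between $x_i$ and $x_i^*$, and put
\[
\sigma_{ij}=\max_{t\in I_i\cap\Z}\ \max\{|u_j(t)-y_{ij}|,\ |v_j(t)-y_{ij}|\}.
\]
Then $\|U-V\|_p\le 2L^{1/p}$ and $\sum_{i,j}\sigma_{ij}^p\le 20L$.
\end{lemma}
\begin{proof}
The matrices $(u_j(x_i))$ and $(v_j(x_i^*))$ are both within $L^{1/p}$ of $Y$. Sorting their columns gives $U$ and $V$, so the first claim follows from Fact~\ref{fact:sort}. Consequently $(u_j(x_i^*))$ and $(v_j(x_i))$ are within $3L^{1/p}$ of $Y$. By monotonicity, the maximum defining $\sigma_{ij}$ is attained at $x_i$ or $x_i^*$. Hence $\sum\sigma_{ij}^p\le(2+2\cdot3^p)L\le20L$.
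\end{proof}

\paragraph{Organization.} Section~\ref{sec:const} proves Theorem~\ref{thm:const}, which also supplies the starting point of the PTAS. Section~\ref{sec:split} splits the difference between two solutions into simple moves. Section~\ref{sec:ptas} shows how to find these moves. Two technical lemmas are proved in the appendix.

\section{Constant Factor Approximation for Monotone Arrays}\label{sec:const}

In this section $p\in[1,\infty]$ and $\|\cdot\|=\|\cdot\|_p$. We order one mode at a time, using the following lemma.

\begin{lemma}\label{lem:order}
Given $Y\in\R^{n\times m}$, one can compute in polynomial time an order on $[n]$ with the following property. Let $M$ be any matrix whose rows are totally ordered coordinatewise, and let $P$ be a permutation matrix for which the rows of $PM$ are nondecreasing in the computed order. Then $\|PM-M\|\le36\|Y-M\|$.
\end{lemma}
\begin{proof}
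Write $y_i$ and $M_i$ for the rows, and let $e_i=\|y_i-M_i\|$. The quantity $d(i,i')=\|(y_i-y_{i'})_+\|$ satisfies the triangle inequality, and
\[
d(i,i')\le\|y_i-y_{i'}\|\le d(i,i')+d(i',i).
\]
Minimize $\|r\|$, to within a factor $8/7$, over vectors $r\ge0$ with $r_i+r_{i'}\ge\min\{d(i,i'),d(i',i)\}$ for all $i,i'$. If $M_i\le M_{i'}$ then $d(i,i')\le e_i+e_{i'}$. So $e$ is feasible, and $\|r\|\le\frac87\|e\|$.

Scan the rows by nondecreasing $r_i$. Attach row $i$ to an earlier center $i'$ with $\|y_i-y_{i'}\|\le6r_i$ if there is one, and otherwise make $i$ a center. Distinct centers then satisfy $\|y_i-y_{i'}\|>6\max\{r_i,r_{i'}\}$.

For distinct centers write $i\to i'$ if $d(i,i')\le r_i+r_{i'}$. At least one direction holds by feasibility, and at most one by separation. Suppose that $a\to b\to c\to a$, with $r_b$ the largest of the three radii. Then
\[
\|y_a-y_b\|\le d(a,b)+d(b,c)+d(c,a)\le6r_b,
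\]
contradicting separation. So $\to$ is a linear order. List the centers in this order, each followed by the rows attached to it. A center's radius is no larger than those of its rows, so
\begin{equation}\label{eq:order}
d(i',i)\le7(r_i+r_{i'})\qquad\text{whenever $i'$ precedes $i$.}
\end{equation}

For the analysis, number the rows so that $M_1\le\dots\le M_n$. Let $\rho=7r+e$, so that $\|\rho\|\le9\|e\|$. The set $T_i=\{l:\|M_l-M_i\|\le2\rho_i\}$ is an interval of $[n]$ containing $i$. We claim that $\min T_{i'}\le\max T_i$ whenever $i'$ precedes $i$. This is clear if $i'<i$. If $i'>i$, then \eqref{eq:order} gives
\[
\|M_{i'}-M_i\|=\|(M_{i'}-M_i)_+\|\le\rho_i+\rho_{i'},
\]
so $i\in T_{i'}$ or $i'\in T_i$, and the claim follows.

Let $f(i)$ be the maximum of $\min T_{i'}$ over all $i'$ that precede or equal $i$. Then $f(i)\in T_i$, and $f$ is nondecreasing in the computed order. The matrix $M'$ with rows $M_{f(i)}$ is therefore sorted in that order, and $\|M'-M\|\le2\|\rho\|\le18\|e\|$. Fact~\ref{fact:sort}, applied to each column, gives $\|PM-M'\|\le\|M-M'\|$. The triangle inequality completes the proof.
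\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Apply Lemma~\ref{lem:order} to each of the $k$ modes, treating its slices as rows. Then fit the closest array that is monotone in the computed orders, which is a convex program. Let $M$ be optimal and let $P_1,\dots,P_k$ be the corresponding permutations. They are isometries acting on different modes. So $P_1\cdots P_kM$ is feasible for the convex program, and
\[
\|P_1\cdots P_kM-M\|\le\sum_{a=1}^k\|P_aM-M\|\le36k\|Y-M\|.
\]
Solving the program to within a factor $40/37$ gives the first claim.

For SST matrices, order the rows and fit the closest SST matrix with that order. The matrix $PMP^{\top}$ is feasible. Since $MP^\top-M=-(PM-M)^\top$, we have $\|PMP^\top-M\|\le72\|Y-M\|$, and we conclude in the same way.
\end{proof}

\section{Splitting the Band into Nearly Independent Moves}\label{sec:split}

From now on $p\in\{1,2\}$. In this section $Y$, $U$ and $V$ have integer entries, $x$ and $x^*$ are rankings, and $L^*=L(x^*,V)\le L=L(x,U)$. We use $I_i$ and $\sigma_{ij}$ from Lemma~\ref{lem:chow}, and we fix $\delta\in(0,1/4]$.

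Two intervals {\em cross} if they intersect and neither contains the other.

\begin{definition}[Groups, guards and cores]
A {\em group} is a family $G$ of intervals with a common point. Its {\em left guards} are the $\lfloor\delta|G|\rfloor$ members with the smallest left endpoints. Its {\em right guards} are the $\lfloor\delta|G|\rfloor$ members with the largest right endpoints. Ties are broken arbitrarily. The members that are not guards form the {\em core} of $G$.
\end{definition}

The guards will let us bound a monotone function on the core by its values further out. The next lemma, proved in Appendix~\ref{app:intervals}, is the main combinatorial ingredient of the PTAS.

\begin{lemma}[Interval decomposition]\label{lem:intervals}
There is $K=2^{O(\delta^{-1}\log(1/\delta))}$ with the following property. Consider finitely many red and blue closed intervals, with repetitions and single points allowed, such that no red endpoint equals a blue endpoint. Let $E$ be the number of intersecting red--blue pairs. Then the red intervals can be partitioned into groups, and all the intervals into parts, so that:
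\begin{enumerate}
\item the red intervals of each part are a single guard or a union of at most $K$ cores;
\item at most $O(\delta)E$ crossing red--blue pairs lie in different parts.
\end{enumerate}
\end{lemma}

We identify row $i$ with its interval $I_i$, so that we may speak of groups of rows.

\begin{lemma}[Splitting]\label{lem:split}
There are a partition of the rows into groups, a partition of the rows into finitely many (possibly empty) sets $R_a$, and integer profiles $U^a$, such that the following hold. Let $x^a$ be the placement that equals $x^*$ on $R_a$ and $x$ elsewhere.
\begin{enumerate}
\item Each $R_a$ is a single guard or a union of at most $K$ cores.
\item $\|U^a-U\|_\infty\le2L$ for all $a$, and $\sum_a\|U^a-U\|_p^p\le4L$.
\item $\sum_a\big(L-L(x^a,U^a)\big)\ge L-L^*-O(\sqrt\delta)L$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the levels $J=(j,\theta)$ with $\theta\in\Z+\frac12$. Let $t_J$ and $t_J^*$ be the cuts of $U$ and $V$. Only finitely many levels have $t_J\ne t_J^*$; call them {\em moving}. For a moving level let $I_J$ be the interval between its two cuts. An integer $t\in[n]$ lies in $I_J$ exactly when $\theta$ is between $u_j(t)$ and $v_j(t)$. Define the positive integer
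\[
\mu_J=\min_{t\in I_J\cap\Z}|u_j(t)-v_j(t)|^{p-1}.
\]
The red intervals are the $I_i$. The blue intervals are $\mu_J$ copies of each $I_J$. Red endpoints are integers and blue endpoints are half-integers.

\paragraph{The size of the band.} If $I_i$ meets $I_J$, they share an integer $t$. Both $u_j(t)$ and $v_j(t)$ are within $\sigma_{ij}$ of $y_{ij}$, and so
\begin{equation}\label{eq:near}
|\theta-y_{ij}|\le\sigma_{ij},\qquad \mu_J\le(2\sigma_{ij})^{p-1}.
\end{equation}
Since $\sigma_{ij}$ is an integer, at most $2\sigma_{ij}$ thresholds satisfy the first inequality. By Lemma~\ref{lem:chow},
\[
E\le\sum_{i,j}(2\sigma_{ij})^p\le80L.
\]
Apply Lemma~\ref{lem:intervals}, and assign each moving level to the part of a uniformly random one of its copies. Let $R_a$ and $C_a$ be the rows and the levels of part $a$. Let $\mathcal S$ be the set of crossing pairs $(i,J)$ that lie in different parts. The expectation of $\sum_{\mathcal S}\mu_J$ is $O(\delta)E$, so we can fix the assignment with
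\begin{equation}\label{eq:sep}
\sum_{(i,J)\in\mathcal S}\mu_J\le O(\delta)L.
\end{equation}
Item 1 holds by construction.

\paragraph{The profiles.} Let $t^a_J=t_J^*$ for $J\in C_a$, and $t^a_J=t_J$ otherwise. Put
\[
u_j^a(t)=u_j(t)+\sum_{\theta:\,J=(j,\theta)\in C_a}\big(\one[t>t_J^*]-\one[t>t_J]\big).
\]
The function $u_j$ is a constant plus a finite sum of the steps $\one[t>t_J]$, and we have only relocated some of these steps. So $U^a$ is an integer profile. For fixed $j$ and $t$, the nonzero terms in all these sums have the same sign. Therefore
\[
\sum_a|u_j^a(t)-u_j(t)|=|v_j(t)-u_j(t)|.
\]
Item 2 now follows from Lemma~\ref{lem:chow}, since $L$ is an integer.

\paragraph{The gains.} Let $\omega_{iJ}=p|\theta-y_{ij}|^{p-1}$. For an integer $z$ and a half-integer $t$, let $c_{iJ}(z,t)=\omega_{iJ}$ if $\one[z>t]\ne\one[y_{ij}>\theta]$, and $c_{iJ}(z,t)=0$ otherwise. On either side of $y_{ij}$, the $r$ nearest thresholds have total weight $r^p$. Hence
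\[
L=\sum_{i,J}c_{iJ}(x_i,t_J),\qquad L^*=\sum_{i,J}c_{iJ}(x_i^*,t_J^*).
\]
For the cuts $t^a$, the difference $u_j^a(x_i^a)-y_{ij}$ equals the number of mismatched thresholds above $y_{ij}$ minus the number below. Any $r$ thresholds on one side weigh at least $r^p$, so $L(x^a,U^a)\le\sum_{i,J}c_{iJ}(x_i^a,t_J^a)$.

Now sum over $a$, one pair $(i,J)$ at a time. If $J$ is not moving, or lies in the same part as $i$, the pair contributes $c_{iJ}(x_i,t_J)-c_{iJ}(x_i^*,t_J^*)$ to the total gain. Otherwise it contributes this amount plus
\[
c_{iJ}(x_i,t_J)-c_{iJ}(x_i^*,t_J)-c_{iJ}(x_i,t_J^*)+c_{iJ}(x_i^*,t_J^*).
\]
If $I_i$ and $I_J$ are disjoint or nested, the comparison depends on at most one of the two arguments, and this extra term vanishes. If they cross, it is $\pm\omega_{iJ}$. Thus
\begin{equation}\label{eq:gain}
\sum_a\big(L-L(x^a,U^a)\big)\ge L-L^*-\sum_{(i,J)\in\mathcal S}\omega_{iJ}.
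\end{equation}
For $p=1$ we have $\omega_{iJ}=\mu_J=1$, and \eqref{eq:sep} proves item 3.

Let $p=2$. By \eqref{eq:near}, $\omega_{iJ}\le2\sigma_{ij}$ for every crossing pair. We claim that for every integer $t\in I_J$,
\begin{equation}\label{eq:fat}
\mu_J\ge\min\{|\theta-u_j(t)|,\ |\theta-v_j(t)|\}.
\end{equation}
Indeed, suppose that $u_j<\theta<v_j$ on $I_J\cap\Z$; the other case is symmetric. At points $t'\ge t$ of this set, the gap $v_j(t')-u_j(t')$ is at least $v_j(t)-\theta$. At points $t'\le t$, it is at least $\theta-u_j(t)$.

Call a crossing pair {\em thin} if $\mu_J<\sqrt\delta\,\sigma_{ij}$. One of $x_i,x_i^*$ lies in $I_J$. So by \eqref{eq:fat}, the threshold of a thin pair is within $\sqrt\delta\,\sigma_{ij}$ of one of the four integers $u_j(x_i)$, $v_j(x_i)$, $u_j(x_i^*)$, $v_j(x_i^*)$. For every $r\ge0$, at most $4r$ half-integers lie within $r$ of a given integer. The thin pairs therefore have total weight at most
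\[
\sum_{i,j}16\sqrt\delta\,\sigma_{ij}\cdot2\sigma_{ij}=O(\sqrt\delta)L.
\]
Every other crossing pair has $\omega_{iJ}\le2\mu_J/\sqrt\delta$. By \eqref{eq:sep}, those in $\mathcal S$ also have total weight $O(\sqrt\delta)L$. Substituting in \eqref{eq:gain} proves item 3.
\end{proof}

\section{A PTAS for Isotonic Regression with an Unknown Order}\label{sec:ptas}

We first treat integer inputs and integer profiles. Set $\delta=c\eps^2$ and $s=\lceil(CK/\delta^2)^4\rceil$, where $c$ is a small and $C$ a large absolute constant.

A {\em proposal} is a list of at most $Ks$ triples $(i,t,\lambda)$, with $i,t\in[n]$ and $\lambda\in\{1\}\cup\{\frac1s,\frac2s,\dots,\frac ns\}$. A triple stands for $\lambda$ rows that resemble row $i$ and move to position $t$. Given the current ranking $x$, a proposal estimates the loss in column $j$ of a function $w:[n]\to\R$ by
\[
\widehat F_j(w)=\sum_{i=1}^n\ell(w(x_i)-y_{ij})+\sum_{(i,t,\lambda)}\lambda\Big(\ell(w(t)-y_{ij})-\ell(w(x_i)-y_{ij})\Big).
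\]

\begin{algorithm}
\caption{Local search with sampled moves}\label{alg:ls}
\KwIn{An integer matrix $Y$, a ranking $x$ and an integer profile $U$}
Let $L=L(x,U)$\;
\For{every proposal}{
For each $j$, let $w_j$ minimize $\widehat F_j(w)+\delta\|w-u_j\|_p^p$ over nondecreasing $w:[n]\to\Z$ with $\|w-u_j\|_\infty\le2L$\;
For each $i$, let $x'_i$ minimize $\sum_j\ell(w_j(t)-y_{ij})$ over $t\in[n]$\;
If $x'$ and $(w_1,\dots,w_m)$ have loss less than $L$, turn them into a ranking $x$ and a profile $U$, and return to line 1\;
}
Output $(x,U)$\;
\end{algorithm}

The objective in line 3 need not be convex. It is, however, a sum of functions of the individual values $w(t)$, so dynamic programming over $t$ minimizes it in $\poly(n,L)$ steps.

In the setting of Lemma~\ref{lem:split}, the true loss of $w$ in column $j$ after move $a$ is
\[
F_j^a(w)=\sum_i\ell(w(x_i^a)-y_{ij}).
\]
Let $S_a=\sum_G\sum_{i\in G}\sum_j\sigma_{ij}^p$, where $G$ ranges over the groups whose cores lie in $R_a$. The groups are disjoint, so $\sum_aS_a\le20L$. The following lemma is proved in Appendix~\ref{app:sample}.

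\begin{lemma}[Sampling]\label{lem:sample}
For every $a$ there are a proposal and numbers $Z_j\ge0$ with $\sum_jZ_j\le\delta S_a$, such that for every $j$ and every nondecreasing $w$,
\[
|\widehat F_j(w)-F_j^a(w)|\le\delta\|w-u_j\|_p^p+Z_j.
\]
\end{lemma}

\begin{lemma}\label{lem:progress}
Let $L^*$ be the minimum loss over rankings and integer profiles. The output of Algorithm~\ref{alg:ls} has loss at most $L^*/(1-\eps)$.
\end{lemma}
\begin{proof}
Let $(x,U)$ be the output, with loss $L$, and let $(x^*,V)$ attain $L^*$. Apply Lemma~\ref{lem:split}, fix $a$, and consider the proposal given by Lemma~\ref{lem:sample}. The function $u_j^a$ is feasible in line 3, so
\begin{align*}
F_j^a(w_j)&\le\widehat F_j(w_j)+\delta\|w_j-u_j\|_p^p+Z_j\\
&\le\widehat F_j(u_j^a)+\delta\|u_j^a-u_j\|_p^p+Z_j\\
&\le F_j^a(u_j^a)+2\delta\|u_j^a-u_j\|_p^p+2Z_j.
\end{align*}
The placement found in line 4 is at least as good as $x^a$, and the algorithm rejected it. Hence
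\[
L\le\sum_jF_j^a(w_j)\le L(x^a,U^a)+2\delta\|U^a-U\|_p^p+2\delta S_a.
\]
Summing over $a$ gives $\sum_a(L-L(x^a,U^a))\le48\delta L$. By item 3 of Lemma~\ref{lem:split}, $L-L^*\le O(\sqrt\delta)L$, which is at most $\eps L$ if $c$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
We may assume $\eps\le1/2$. Theorem~\ref{thm:const} with $k=1$ gives a feasible fitted matrix $M^0$ with $A:=\|Y-M^0\|_p\le40\,\opt^{1/p}$. If $A=0$ we are done. Otherwise choose a rational $\zeta$ with $\eps A/80\le\zeta nm\le\eps A/40$. Run Algorithm~\ref{alg:ls} on $\lfloor Y/\zeta\rfloor$, starting from the fit $\lfloor M^0/\zeta\rfloor$, and multiply the resulting profile by $\zeta$.

Rounding down preserves monotonicity and changes each entrywise difference by less than one. So the integer optimum satisfies $\zeta(L^*)^{1/p}\le\opt^{1/p}+\zeta nm$. By Lemma~\ref{lem:progress}, the $\ell_p$ distance from our fit to $Y$ is at most
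\[
(1-\eps)^{-1/p}\big(\opt^{1/p}+\zeta nm\big)+\zeta nm\le(1+O(\eps))\,\opt^{1/p}.
\]
Rescaling $\eps$ gives the stated guarantee.

The initial integer loss is at most $(A/\zeta+nm)^p=O(nm/\eps)^p$. It drops by at least one at each return to line 1, so there are polynomially many rounds, and $L$ stays polynomially bounded. Each round examines $n^{O(Ks)}$ proposals, and $Ks=2^{\tilde O(1/\eps^2)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fas}]
Call the two sides rows and columns, and let $y_{ij}=1$ if the arc goes from column $j$ to row $i$, and $y_{ij}=0$ otherwise. An order of all vertices determines a ranking $x$ of the rows and a cut $t_j$ for each column, and every ranking and set of cuts arises this way. The backward arcs are the pairs with $\one[x_i>t_j]\ne y_{ij}$. So the problem is \eqref{eq:opt} with $p=1$ and Boolean profiles.

Apply Theorem~\ref{thm:ptas} and threshold the profile at a uniformly random $\theta\in(0,1)$. The expected number of mismatches is at most the loss. It suffices to try the at most $nm+1$ distinct outcomes.
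\end{proof}

\section{Conclusions}

We gave a PTAS for isotonic regression with one unknown order, under square loss and absolute loss, and with it a PTAS for feedback arc set in bipartite tournaments. For several unknown orders and for SST matrices we obtained only a constant factor. In those problems different columns can no longer be refitted independently, and we do not know whether a PTAS exists.

The exponent of our running time is exponential in $1/\eps^2$, up to logarithms. It would be interesting to have a scheme running in time $f(\eps)\cdot\poly(n,m)$, and to extend Corollary~\ref{cor:fas} to all multipartite tournaments.

\appendix

\section{Proof of Lemma~\ref{lem:intervals}}\label{app:intervals}

Endpoints are counted with multiplicity, two per interval. For an interval $I$, let $b(I)$ be the number of endpoints of the other color in $I$. Every intersecting red--blue pair contributes exactly two to these counts, so $\sum_Ib(I)=2E$. An interval $I$ crosses at most $b(I)$ intervals of the other color. If $b(I)=0$, we make $I$ a group and a part by itself and ignore it from now on, although its endpoints are still counted.

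\paragraph{Groups.} The {\em scale} of $I$ is the power of two $q$ with $q\le b(I)<2q$. The {\em address} of an endpoint is the number of endpoints of the other color to its left. The two addresses of $I$ differ by $b(I)$. The {\em cell} of an endpoint of $I$ is its address divided by $\delta q$ and rounded down.

For each color, put two intervals in the same group if they have the same scale, the same left cell and the same right cell. Write $q_G$ for the scale of a group $G$. Within $G$ the left addresses differ by less than $\delta q_G$, so every left address is smaller than every right address. Hence the members of $G$ have a common point $z_G$.

The two {\em ends} of $G$ are the convex hull of its left endpoints and the convex hull of its right endpoints. Each end contains fewer than $\delta q_G$ endpoints of the other color.

We use the following count, and the same count with the colors exchanged.
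\begin{itemize}
\item[$(*)$] If an interval $X$ contains $z$ blue endpoints, then at most $16(1+z/q)/\delta^2$ red groups of scale $q$ have a member that meets $X$.
\end{itemize}
Indeed, the left address of such a member lies in a range of length $z+2q$. This leaves at most $(z+2q)/(\delta q)+2$ left cells, and at most $2/\delta+2$ right cells for each of them.

\paragraph{Most crossings join groups of matching size and scale.} Consider a crossing pair consisting of a red $I\in G$ and a blue $I'\in H$. Let $e$ be the endpoint of $I$ inside $I'$, and $e'$ the endpoint of $I'$ inside $I$. We discard pairs by the following three rules, in order. Each rule is also applied with the colors exchanged.

\begin{enumerate}
\item {\em Discard the pair if $e'$ lies in an end of $G$.} Each $I$ loses at most $2\delta q_G\le2\delta b(I)$ pairs.

\item {\em Discard the pair if $q_H<\delta|G|$.} The point $e$ is one of the $|G|$ endpoints that define an end of $G$. By rule 1, $e'$ lies outside that end. As $I'$ contains both $e$ and $e'$, it contains all the defining endpoints that are at least $e$, or all those that are at most $e$. But $b(I')<2\delta|G|$. So $e$ is among the first $2\delta|G|$ or the last $2\delta|G|$ endpoints of its end. At most $8\delta|G|$ members of $G$ have such an endpoint, and each is in fewer than $2q_G$ crossing pairs. The group loses at most $16\delta\sum_{I\in G}b(I)$ pairs.

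\item Put $\rho=|G|/q_H$ and $\rho'=|H|/q_G$. By rule 2, both are at most $1/\delta$. {\em Discard the pair if $\rho'\le\rho$ and $\rho'<\delta^4$.} Fix $I$ and the scale $q_H$, which fixes $\rho$. A blue interval that crosses $I$ contains a neighborhood of an endpoint of $I$. So by $(*)$ with $z=0$, at most $32/\delta^2$ groups $H$ are possible. Each group that is discarded has at most $\min\{\rho,\delta^4\}\,q_G$ members. The possible values of $\rho$ form a geometric sequence of ratio $2$, bounded by $1/\delta$. Hence $I$ loses at most
\[
\frac{32\,q_G}{\delta^2}\sum_\rho\min\{\rho,\delta^4\}\le32\,\delta^2\big(5\log_2(1/\delta)+3\big)\,q_G=O(\delta)\,b(I)
\]
pairs.
\end{enumerate}

In total we have discarded $O(\delta)E$ pairs. Every remaining pair satisfies
\begin{equation}\label{eq:match}
\delta^4\le\frac{|G|}{q_H}\le\frac1\delta,\qquad \delta^4\le\frac{|H|}{q_G}\le\frac1\delta.
\end{equation}

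\paragraph{Separating the scales.} Define the {\em type} of a red group $G$ as $(|G|,q_G)$, and that of a blue group $H$ as $(q_H,|H|)$. By \eqref{eq:match}, the two types of a remaining pair agree in each coordinate up to a factor $\delta^{-4}$.

Let $\Lambda=\delta^{-4/\delta}$. Partition the logarithms of the types by a randomly shifted square grid of side $\log\Lambda$. This divides the groups into {\em classes}, and it separates each remaining pair with probability at most $2\delta$. The types in one class lie in a box $[r,\Lambda r)\times[r',\Lambda r')$.

\paragraph{Separating along the line.} Fix a class. Give mass $1/r$ to each endpoint of its red intervals, and mass $1/r'$ to each endpoint of its blue intervals. We claim that every interval of the class contains mass at most $D=O(\Lambda^3/\delta^2)$.

By symmetry, consider a red interval $I$. It contains fewer than $2\Lambda r'$ blue endpoints, whose mass is at most $2\Lambda$. The class has at most $1+\log_2\Lambda$ red scales. By $(*)$, at most $16(1+2\Lambda)/\delta^2$ red groups of each of these scales meet $I$. Each group of the class has total mass at most $2\Lambda$. This proves the claim.

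Let $\varphi(z)$ be the mass in $(-\infty,z]$. Divide the groups of the class into parts by applying a randomly shifted grid of spacing $D/\delta$ to the numbers $\varphi(z_G)$. If members of $G$ and $H$ intersect, then $|\varphi(z_G)-\varphi(z_H)|\le2D$. So a crossing pair in the class is separated with probability at most $2\delta$.

Consider one part, and let $z_1$ and $z_2$ be the smallest and largest of its points $z_G$. All its endpoints are covered by $(z_1,z_2]$ together with two of its intervals, those reaching farthest left and farthest right. Their total mass is therefore at most $D/\delta+2D$. Each red group has mass at least $2$. So the part has at most $K:=\lceil D/\delta\rceil=2^{O(\delta^{-1}\log(1/\delta))}$ red groups.

There are at most $E$ crossing pairs, so some choice of the shifts separates at most $4\delta E$ of the remaining ones. Finally, move each guard of each red group into a part of its own. For a group $G$, this separates at most $2\delta|G|\cdot2q_G\le4\delta\sum_{I\in G}b(I)$ further pairs. Both items of the lemma now hold. \qed

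\section{Proof of Lemma~\ref{lem:sample}}\label{app:sample}

If $R_a$ is a single guard $i$, the proposal $(i,x_i^*,1)$ is exact. Otherwise $R_a$ is a union of at most $K$ cores, which we treat one at a time. If a group has fewer than $1/\delta\le s$ members, we list $(i,x_i^*,1)$ for every row of its core, again with no error.

For a larger group $G$, let $G'$ be its core and $N=|G'|$. Draw $i_1,\dots,i_s$ independently and uniformly from $G'$, and list the triples $(i_l,x_{i_l}^*,N/s)$. For numbers $f_i$ indexed by $G'$, write
\[
\dev[f_i]=\frac1s\sum_{l=1}^sf_{i_l}-\frac1N\sum_{i\in G'}f_i.
\]
Let $t_G$ be an integer common to the intervals of $G$. Fix a column $j$, and put
\[
z=u_j(t_G),\qquad \eta_i=y_{ij}-z,\qquad h=w-z.
\]
Then $h$ is nondecreasing, and $|\eta_i|\le\sigma_{ij}$ for $i\in G$. The contribution of $G'$ to $\widehat F_j(w)-F_j^a(w)$ is the difference of two terms of the form
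\[
\mathcal E=N\cdot\dev\big[\ell(h(t_i)-\eta_i)-\ell(\eta_i)\big],
\]
one with $t_i=x_i^*$ and one with $t_i=x_i$. Fix one of them, and let $W=\max_{i\in G'}|h(t_i)|$.

\paragraph{The guards bound $W$.} Let $g$ be a right guard with right endpoint $e_g$. For $i\in G'$ we have $t_i\le e_g$. Both $e_g$ and $t_G$ lie in $I_g$, so
\[
h(t_i)\le w(e_g)-u_j(t_G)\le|w(e_g)-u_j(e_g)|+2\sigma_{gj}.
\]
The left guards bound $-h(t_i)$ in the same way. There are $\lfloor\delta|G|\rfloor\ge\delta N/2$ guards on each side. Since $x$ and $x^*$ are rankings, each integer is an endpoint of at most two rows. Taking $p$-th powers and summing over the guards of the relevant side gives
\begin{equation}\label{eq:guards}
NW^p\le O(1/\delta)\Big(\|w-u_j\|_p^p+\sum_{i\in G}\sigma_{ij}^p\Big).
\end{equation}

\paragraph{Uniform deviation.} For a vector $f$ indexed by $G'$, let $\xi(f)$ be the maximum of $|\dev[f_i\one[t_i\in T]]|$ over all half-lines $T$. Then
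\begin{equation}\label{eq:doob}
\E\,\xi(f)^2\le\frac{32}{sN}\sum_{i\in G'}f_i^2.
\end{equation}
To see this, symmetrize with random signs, at the cost of a factor $4$. Given the sample, sort it by $t_i$. The signed sums over half-lines are partial sums taken from one of the two ends, and Doob's $L^2$ inequality costs a factor $4$ for each end.

Let $\kappa=\xi(\one)$, which does not depend on $j$, and let $\alpha=s^{-1/4}$. We claim that for all nondecreasing $w$,
\begin{equation}\label{eq:dev}
|\mathcal E|\le(2\kappa+\alpha)NW^p+\frac{\Xi_j}{\alpha},
\qquad\text{where}\quad
\E\,\Xi_j\le O(1/s)\sum_{i\in G'}\sigma_{ij}^p
\end{equation}
and the random variable $\Xi_j\ge0$ does not depend on $w$. We use that the superlevel sets of $h_+$ and of $(-h)_+$ are half-lines, and we integrate over these sets.

For $p=2$, the summand is $h_+^2+(-h)_+^2-2\eta_ih$, evaluated at $t_i$. Hence
\[
|\mathcal E|/N\le2\kappa W^2+4W\xi(\eta)\le(2\kappa+\alpha)W^2+4\xi(\eta)^2/\alpha.
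\]
Take $\Xi_j=4N\xi(\eta)^2$ and apply \eqref{eq:doob}.

For $p=1$, let $f_i^\theta$ be the indicator that $\theta$ lies between $0$ and $\eta_i$. The summand equals
\[
|h(t_i)|-2\int_{\R} f_i^\theta\,\one[\theta\text{ lies between $0$ and }h(t_i)]\,d\theta.
\]
Using $2\xi\le\alpha/2+2\xi^2/\alpha$, we get
\[
|\mathcal E|/N\le2\kappa W+2\int_{-W}^W\xi(f^\theta)\,d\theta\le(2\kappa+\alpha)W+\frac2\alpha\int_\R\xi(f^\theta)^2\,d\theta.
\]
Take $\Xi_j=2N\int\xi(f^\theta)^2d\theta$. Since $\int(f_i^\theta)^2d\theta=|\eta_i|$, the bound on its mean again follows from \eqref{eq:doob}. This proves \eqref{eq:dev}.

\paragraph{Choosing the sample.} Each column has at most $2K$ terms $\mathcal E$, and the same variables $\kappa$ serve for all columns. By \eqref{eq:doob} and Markov's inequality, all of these variables are at most $\alpha$, except with probability $64K/\sqrt s\le1/3$. With probability at least $2/3$, the sum of the $\Xi_j$ over all terms and columns is at most three times its mean, and hence is $O(S_a/s)$. Fix a sample for which both events hold.

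Combining \eqref{eq:guards} with \eqref{eq:dev} and adding the terms, we obtain
\[
|\widehat F_j(w)-F_j^a(w)|\le O(K\alpha/\delta)\,\|w-u_j\|_p^p+Z_j,
\qquad
\sum_jZ_j\le O\Big(\frac\alpha\delta+\frac1{\alpha s}\Big)S_a,
\]
where the $Z_j$ do not depend on $w$. Our choice of $s$ gives $\alpha\le\delta^2/(CK)$ and $1/(\alpha s)=\alpha^3$. So both coefficients are at most $\delta$ when $C$ is large enough. \qed

\end{document}
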